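# A SHORT PROOF OF THE SUPERDIFFERENTIAL MAXIMUM PRINCIPLE FOR DISCRETE SYSTEMS WITH DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Shvartsman proved that, for delayed discrete control systems with a free right endpoint, every Fréchet supergradient of the terminal cost generates an adjoint trajectory satisfying the maximum condition on a star-neighborhood of the optimal velocity. We derive this theorem from the stationarity of one Lagrangian and the classical chain rule. The dynamics need only be differentiable in the state variables along the optimal process, and the control set is arbitrary. The argument also shows that the adjoint vector is a Fréchet normal to the velocity set. The same Lagrangian gives their subdifferential maximum principle for lower semicontinuous costs, provided that the velocity sets are convex and the dynamics are continuously differentiable in the state near the optimal trajectory.

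**Key words and phrases.** Discrete maximum principle, time delays, Lagrangian, Fréchet superdifferential, basic normal cone.

## 1 Introduction

The subject of this note is the following Mayer problem (P) for a discrete system with a state delay:

$$\text{minimize }\ \varphi(x(t_1)) \tag{1.1}$$

over the processes $\{x(\cdot),u(\cdot)\}$ such that

$$x(t+h)=x(t)+hf(t,x(t),x(t-\tau),u(t)),\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1.2}$$

$$u(t)\in U,\qquad t\in T:=\{t_0,t_0+h,\dots,t_1-h\}, \tag{1.3}$$

$$x(t)=c(t),\qquad t\in T_0:=\{t_0-\tau,\dots,t_0-h\}. \tag{1.4}$$

Here $h>0$, the delay $\tau$ is a positive integer multiple of $h$, the initial data $x_0$ and $c(\cdot)$ are prescribed, and $\varphi\colon\mathbb R^n\to[-\infty,\infty]$. We fix an optimal process $\{\bar x(\cdot),\bar u(\cdot)\}$ with finite cost.

The main theorem of Mordukhovich and Shvartsman [11, Theorem 3.1] is a maximum principle for (P) whose transversality condition may be taken with *any* Fréchet supergradient of $\varphi$. Related developments can be found in [9] and [10, Section 6.4]. The proof in [11] follows the increment method of Gabasov and Kirillova [5]. It expands the cost increment for a general change of control, using summation by parts and a shift of the delayed sum, and then estimates the remainder along needle variations.

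Two other approaches to discrete optimality conditions are close to ours. The first differentiates the trajectory explicitly, obtains a formula with products of Jacobians by induction, and recognizes the adjoint trajectory in it. This is done in [4, 6] for non-delayed systems that are differentiable in the control; delayed problems can be brought into the non-delayed theory by reformulation, cf. [3]. The second relies on mathematical programming. In particular, Shvartsman [13] gave a simple proof of a nonsmooth discrete maximum principle based on a multiplier rule and a chain rule for generalized derivatives.

Our aim is to prove the theorem of [11] with no increment formula, no formula for the derivative of the trajectory, no reformulation of the delay, and no multiplier rule. The theorem already prescribes the multipliers. With these multipliers, and with the control frozen at $\bar u(\cdot)$, the Lagrangian has zero gradient at $\bar x(\cdot)$. It then suffices to evaluate the Lagrangian on a sequence that violates the frozen dynamics at one step.

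Using a stationary Lagrangian to avoid computing state sensitivities is a classical device of smooth optimal control and of back-propagation; see Bryson and Ho [1] and LeCun [7]. One-step variations and star-neighborhoods are taken from [5, 11]. Our contribution is to combine them, with an additive perturbation of the velocity as the independent variable, so that nothing is differentiated at a perturbed control. Accordingly, our *standing assumption* is only that

**(A)** for each $t\in T$, the mapping $(x,y)\mapsto f(t,x,y,\bar u(t))$ is Fréchet differentiable at $(\bar x(t),\bar x(t-\tau))$.

This follows from the assumptions of [11], where $U$ is compact and $f$ is continuous in $(x,y,u)$ and continuously differentiable in $(x,y)$ for every $u\in U$.

Section 2 collects the definitions. Section 3 proves the superdifferential maximum principle and extends it to several delays and to neutral systems. Section 4 proves the subdifferential maximum principle of [11] under additional smoothness and convexity assumptions.

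The transpose of a matrix $A$ is denoted by $A^*$. We write $\xi(t):=(x(t),x(t-\tau))$, define $\bar\xi(t)$ likewise, and put

$$\bar f(t):=f(t,\bar\xi(t),\bar u(t)),\qquad F(t):=f(t,\bar\xi(t),U),\qquad \Delta_uf(t):=f(t,\bar\xi(t),u)-\bar f(t).$$

## 2 Constructions of Nonsmooth Analysis

The notions below are standard; see [8, 12]. Let $\varphi$ be finite at $\bar z$. The *Fréchet superdifferential* $\widehat\partial^+\varphi(\bar z)$ consists of the vectors $x^*$ such that

$$\varphi(z)-\varphi(\bar z)\le\langle x^*,z-\bar z\rangle+o(|z-\bar z|)\quad\text{as } z\to\bar z. \tag{2.1}$$

The proof of the main theorem uses nothing else from this section.

For $q\in Q\subset\mathbb R^d$, the *Fréchet normal cone* $\widehat N(q;Q)$ consists of the vectors $p$ such that $\langle p,v\rangle\le o(|v|)$ as $v\to0$ with $q+v\in Q$. Let $\Pi(a;Q)$ be the set of points of $\operatorname{cl}Q$ nearest to $a$. The *basic normal cone* is the closed cone

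$$N(q;Q):=\Big\{\lim_{k\to\infty}s_k(a_k-b_k)\ \Big|\ s_k>0,\ a_k\to q,\ b_k\in\Pi(a_k;Q)\Big\}. \tag{2.2}$$

With $\operatorname{epi}\varphi:=\{(z,\mu)\in\mathbb R^{n+1}\mid\mu\ge\varphi(z)\}$, the *basic subdifferential* is

$$\partial\varphi(\bar z):=\{x^*\mid (x^*,-1)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)\}.$$

The following well-known fact is needed only in Section 4.

**Proposition 2.1** *Let $(x^*,-\lambda)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)$. Then $\lambda\ge0$. If $\varphi$ is Lipschitz continuous around $\bar z$ with constant $\ell$, then also $|x^*|\le\ell\lambda$.*

**Proof.** By (2.2), it suffices to treat $(x^*,-\lambda)=a-b$, where $b\in\Pi(a;\operatorname{epi}\varphi)$ and where $a$, hence also $b$, is close to $(\bar z,\varphi(\bar z))$. If $b+sw\in\operatorname{cl}(\operatorname{epi}\varphi)$ for all small $s>0$, then $|a-b-sw|^2\ge|a-b|^2$, and so $\langle a-b,w\rangle\le0$. This applies to $w=(0,1)$ and, in the Lipschitz case, to $w=(e,\ell)$ for every unit vector $e$. These choices give the two inequalities. □

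## 3 The Maximum Principle in Superdifferential Form

For $t\in T$, let $A(t)$ and $B(t)$ be the Jacobians of $f(t,x,y,\bar u(t))$ with respect to $x$ and $y$ at $\bar\xi(t)$. Put $B(t):=0$ for $t\ge t_1$. Each $x^*\in\mathbb R^n$ determines, by backward recursion, a unique solution of the *adjoint system*

$$p(t)=p(t+h)+hA(t)^*p(t+h)+hB(t+\tau)^*p(t+\tau+h),\qquad t\in T, \tag{3.1}$$

with the *transversality conditions*

$$p(t_1)=-x^*,\qquad p(t)=0\ \text{ for } t>t_1. \tag{3.2}$$

The *Hamilton–Pontryagin function* is $H(t,p,\xi,u):=\langle p,f(t,\xi,u)\rangle$. The controls whose velocities lie in the *star-neighborhood* of $\bar f(t)$ relative to $F(t)$ form the set

$$\Lambda(\bar u(t)):=\{u\in U\mid \exists\,\varepsilon_k\downarrow0\ \text{ with }\ \bar f(t)+\varepsilon_k\Delta_uf(t)\in F(t)\ \text{ for all }k\}. \tag{3.3}$$

This set contains $\bar u(t)$. If $F(t)$ is convex, it equals $U$, as one sees by taking $\varepsilon_k=1/k$.

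Let $X$ be the set of all sequences $x(\cdot)$ with the prescribed values for $t\le t_0$ and arbitrary values $x(t_0+h),\dots,x(t_1)$, which serve as coordinates on $X$. The *residuals* of $x\in X$ are

$$r(t,x):=x(t+h)-x(t)-hf(t,x(t),x(t-\tau),\bar u(t)),\qquad t\in T.$$

Here is [11, Theorem 3.1] under the weaker assumption (A).

**Theorem 3.1** *Let $\{\bar x(\cdot),\bar u(\cdot)\}$ be optimal for (P), let $\varphi(\bar x(t_1))$ be finite, and let* (A) *hold. Then, for every $x^*\in\widehat\partial^+\varphi(\bar x(t_1))$, the solution $p(\cdot)$ of* (3.1), (3.2) *satisfies*

$$H(t,p(t+h),\bar\xi(t),\bar u(t))=\max_{u\in\Lambda(\bar u(t))}H(t,p(t+h),\bar\xi(t),u),\qquad t\in T. \tag{3.4}$$

*Whenever $F(t)$ is convex, the maximum extends over all of $U$.*

**Proof.** Consider the Lagrangian

$$L(x):=\langle x^*,x(t_1)\rangle+\sum_{t\in T}\langle p(t+h),r(t,x)\rangle,\qquad x\in X. \tag{3.5}$$

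Its partial gradients at $\bar x$ with respect to $x(t_1)$ and to $x(t)$, $t_0<t<t_1$, are

$$x^*+p(t_1)\qquad\text{and}\qquad p(t)-p(t+h)-hA(t)^*p(t+h)-hB(t+\tau)^*p(t+\tau+h).$$

Hence $\nabla L(\bar x)=0$ by (3.1) and (3.2).

Fix $\theta\in T$. For $v\in\mathbb R^n$, generate $x^v\in X$ by the recursion (1.2) with the control $\bar u(\cdot)$, adding $hv$ to the right-hand side at the single step $t=\theta$. Then $x^0=\bar x$, and $v\mapsto x^v$ is differentiable at $0$ by (A) and the chain rule. All residuals of $x^v$ vanish except $r(\theta,x^v)=hv$. Therefore

$$\langle x^*,x^v(t_1)-\bar x(t_1)\rangle+h\langle p(\theta+h),v\rangle=L(x^v)-L(\bar x)=o(|v|). \tag{3.6}$$

Suppose that $\bar f(\theta)+v\in F(\theta)$, say $\bar f(\theta)+v=f(\theta,\bar\xi(\theta),u')$ with $u'\in U$. Since $x^v(t)=\bar x(t)$ for $t\le\theta$, the sequence $x^v$ is the feasible trajectory obtained by replacing $\bar u(\theta)$ with $u'$. For such $v\to0$, optimality, (2.1), and (3.6) give

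$$0\le\varphi(x^v(t_1))-\varphi(\bar x(t_1))\le-h\langle p(\theta+h),v\rangle+o(|v|). \tag{3.7}$$

If $u\in\Lambda(\bar u(\theta))$, we may take $v=\varepsilon_k\Delta_uf(\theta)$ by (3.3). Dividing by $\varepsilon_k$ and letting $k\to\infty$ yields $\langle p(\theta+h),\Delta_uf(\theta)\rangle\le0$, which is (3.4). □

The identity $\nabla L(\bar x)=0$ contains the cancellation that [11] obtains by summation by parts and an index shift. The remainder in [11], which involves differences of Jacobians at two controls, has no counterpart here because $L$ contains only $\bar u(\cdot)$. In contrast to [4, 6], the derivative of the perturbed trajectory is never computed. It is used only through the bound $|x^v-\bar x|=O(|v|)$.

The star-neighborhood entered only in the last step of the proof. Omitting that step gives a sharper conclusion.

**Corollary 3.2** *Under the assumptions of Theorem* 3.1, *for every $x^*\in\widehat\partial^+\varphi(\bar x(t_1))$ the solution of* (3.1), (3.2) *satisfies*

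$$p(t+h)\in\widehat N(\bar f(t);F(t)),\qquad t\in T. \tag{3.8}$$

**Proof.** This is (3.7). □

Next we let the velocity depend on the entire past. For the rest of this section put $\xi(t):=(x(s))_{s\le t}$, where $s$ runs through $T_0\cup T$. Let $(P_1)$ be problem (P) with the dynamics

$$x(t+h)=x(t)+hf(t,\xi(t),u(t)).$$

The objects $\bar f$, $F$, $H$, and $\Lambda$ are defined as before. The adjoint system becomes

$$p(t)=p(t+h)+h\sum_{s\in T,\ s\ge t}\Big[\frac{\partial f}{\partial x(t)}(s,\bar\xi(s),\bar u(s))\Big]^*p(s+h),\qquad t\in T. \tag{3.9}$$

**Theorem 3.3** *Let $\{\bar x(\cdot),\bar u(\cdot)\}$ be optimal for $(P_1)$ with finite cost, and let $f(t,\cdot,\bar u(t))$ be Fréchet differentiable at $\bar\xi(t)$ for each $t\in T$. Then* (3.4) *and* (3.8) *hold for every $x^*\in\widehat\partial^+\varphi(\bar x(t_1))$, with $p(\cdot)$ given by* (3.9) *and* (3.2).

**Proof.** Define $L$ by (3.5) with $r(t,x):=x(t+h)-x(t)-hf(t,\xi(t),\bar u(t))$. For $t_0<t<t_1$, its partial gradient at $\bar x$ with respect to $x(t)$ is the difference of the two sides of (3.9). With respect to $x(t_1)$ it is $x^*+p(t_1)$. Thus $\nabla L(\bar x)=0$, and the rest of the proof of Theorem 3.1 applies word for word. □

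This covers the multiple delays of [11, Theorem 3.4]. It also covers the neutral systems of [11, Corollary 3.5], where $f$ has the additional argument $(x(t-\tau+h)-x(t-\tau))/h$. Indeed, let $C(t)$ be the Jacobian in that argument along the optimal process, with $C(t):=0$ for $t\ge t_1$. Then (3.9) is (3.1) with

$$C(t+\tau-h)^*p(t+\tau)-C(t+\tau)^*p(t+\tau+h)$$

added on the right.

## 4 The Maximum Principle in Subdifferential Form

We return to (P). The identity $\nabla L(\bar x)=0$ holds for every $x^*\in\mathbb R^n$, whether or not it is a supergradient. It can therefore also be used to prove [11, Theorem 4.1], which applies even if $\widehat\partial^+\varphi(\bar x(t_1))$ is empty.

As in [11], we use Mordukhovich's method of metric approximations [8]. We apply it to a function on a cube, so that no auxiliary control problems or adjoint systems arise. The reduction to finitely many variations by compactness is classical; see, e.g., [2].

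**Theorem 4.1** *Let $\{\bar x(\cdot),\bar u(\cdot)\}$ be optimal for (P) with finite cost, and put $\bar z:=\bar x(t_1)$. For each $t\in T$, assume that $f(t,\cdot,u)$ is continuously differentiable around $\bar\xi(t)$ for every $u\in U$, and that $f(t,\xi,U)$ is convex for all $\xi$ near $\bar\xi(t)$.*

(i) *If $\varphi$ is lower semicontinuous around $\bar z$, there is a nonzero $(x^*,-\lambda)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)$ with $\lambda\ge0$ such that the solution of* (3.1), (3.2) *satisfies*

$$H(t,p(t+h),\bar\xi(t),\bar u(t))=\max_{u\in U}H(t,p(t+h),\bar\xi(t),u),\qquad t\in T. \tag{4.1}$$

(ii) *If $\varphi$ is Lipschitz continuous around $\bar z$, then* (4.1) *holds for the solution of* (3.1), (3.2) *with some $x^*\in\partial\varphi(\bar z)$.*

**Proof.** Put $\bar\gamma:=\varphi(\bar z)$, and let $S$ be the compact set of unit vectors $(x^*,-\lambda)$ in $N((\bar z,\bar\gamma);\operatorname{epi}\varphi)$. Since $p(\cdot)$ is linear in $x^*$, each inequality

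$$\langle p(\theta+h),\Delta_uf(\theta)\rangle\le0,\qquad(\theta,u)\in T\times U, \tag{4.2}$$

defines a closed subset of $S$. By compactness, it suffices for (i) to find an element of $S$ satisfying (4.2) for any finitely many given pairs $(\theta_j,u_j)$, $j=1,\dots,m$. The sign of $\lambda$ then follows from Proposition 2.1.

For $\alpha\in\mathbb R^m$, define $x^\alpha\in X$ by the forward recursion

$$r(t,x^\alpha)=h\sum_{j:\ \theta_j=t}\alpha_j\big[f(t,\xi^\alpha(t),u_j)-f(t,\xi^\alpha(t),\bar u(t))\big],\qquad t\in T,$$

where $\xi^\alpha(t):=(x^\alpha(t),x^\alpha(t-\tau))$. Then $x^0=\bar x$, and $\alpha\mapsto x^\alpha$ is continuously differentiable near $0$. Put $E(\alpha):=x^\alpha(t_1)$. Differentiating $L(x^\alpha)$ at $\alpha=0$ and using $\nabla L(\bar x)=0$, we obtain for every $x^*\in\mathbb R^n$

$$\Big\langle x^*,\frac{\partial E}{\partial\alpha_j}(0)\Big\rangle+h\langle p(\theta_j+h),\Delta_{u_j}f(\theta_j)\rangle=0. \tag{4.3}$$

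Let $K:=[0,\delta]^m$, where $0<\delta\le1/m$ is so small that $E$ is continuously differentiable around $K$ and the sets $f(t,\xi^\alpha(t),U)$ are convex for $\alpha\in K$. For such $\alpha$, the velocity $(x^\alpha(t+h)-x^\alpha(t))/h$ is a convex combination of points of $f(t,\xi^\alpha(t),U)$ and so belongs to this set. Hence $x^\alpha$ is a feasible trajectory, and

$$\varphi(E(\alpha))\ge\bar\gamma,\qquad\alpha\in K. \tag{4.4}$$

For each positive integer $k$, let $\alpha^k$ minimize over $K$ the continuous function

$$\operatorname{dist}\big((E(\alpha),\bar\gamma-1/k);\operatorname{epi}\varphi\big)+|\alpha|^2. \tag{4.5}$$

Comparison with $\alpha=0$ gives $|\alpha^k|^2\le1/k$. Thus $a_k:=(E(\alpha^k),\bar\gamma-1/k)\to(\bar z,\bar\gamma)$. By (4.4) and lower semicontinuity, $a_k\notin\operatorname{cl}(\operatorname{epi}\varphi)$ for large $k$. Choose $b_k\in\Pi(a_k;\operatorname{epi}\varphi)$ and set

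$$(x_k^*,-\lambda_k):=\frac{a_k-b_k}{|a_k-b_k|}.$$

By (2.2), a subsequence converges to some $(x^*,-\lambda)\in S$.

The function $|(E(\alpha),\bar\gamma-1/k)-b_k|+|\alpha|^2$ majorizes (4.5) and agrees with it at $\alpha^k$, so it too is minimized over $K$ at $\alpha^k$. For large $k$ it is differentiable there, and $\alpha_j^k<\delta$ for all $j$. Its partial derivatives at $\alpha^k$ are therefore nonnegative:

$$\Big\langle x_k^*,\frac{\partial E}{\partial\alpha_j}(\alpha^k)\Big\rangle+2\alpha^k_j\ge0,\qquad j=1,\dots,m.$$

Passing to the limit and using (4.3), we get (4.2) for all the pairs $(\theta_j,u_j)$. This proves (i).

In case (ii), Proposition 2.1 gives $|x^*|\le\ell\lambda$ for the nonzero vector from (i). Hence $\lambda>0$, and dividing $x^*$ and $p(\cdot)$ by $\lambda$ proves (ii). □

We close with an *example* showing that Corollary 3.2 can say strictly more than (3.4). Let $n=2$ and $f(t,x,y,u)=u$. Let $U$ be the unit circle and $\varphi(x)=\langle e,x\rangle$ for a unit vector $e$. A line meets the circle in at most two points, so $\Lambda(\bar u(t))=\{\bar u(t)\}$, and every feasible control satisfies (3.4). However, $p(t)=-e$ for $t_0\le t\le t_1$, and $\widehat N(\bar u(t);U)$ is the line spanned by $\bar u(t)$. Condition (3.8) therefore excludes every control that takes a value other than $\pm e$.
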